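# What is it worth to see every contestant? Individual versus total feedback in incentive selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing contest with $g$ participants produces $g$ individual performances, but the requester's utility depends only on their total. We ask how much regret grows when only the total is observed. We compare the optimal coefficients of $\ln B$ as the financial budget $B$ grows, for participants whose performances are in fact independent and identically distributed on $[0,1]$. Let $x\in(0,1)$ be the mean performance at which an inferior incentive would tie with the best one. For fixed $x$ and $g\to\infty$, we determine the worst-case factor, including its leading constant. It is asymptotic to $\sqrt{2xg/((1-x)\ln g)}$ if the requester may rely on the i.i.d. assumption. It is asymptotic to $\sqrt{\pi xg/(2(1-x))}$ if the requester must also allow for participants who react to one another without changing their expected performance. It is exactly $1$ if arbitrary dependence must be allowed for. We also show that, for a fixed performance distribution and large $g$, a total carries the information of $g$ Bernoulli observations, up to $O(\ln g)$ nats. An algorithm that uses at most four periods attains all the optimal coefficients, although we do not give an efficient implementation.

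**Keywords** Incentive · Crowdsourcing · Multi-armed bandits · Aggregated feedback

## 1 Introduction

A requester who runs crowdsourcing contests has to choose between incentives whose effectiveness is initially unknown. Truong et al. [1] formalise this as the *incentive selection problem* (ISP), a multi-armed bandit with a financial budget and a limited number of periods. They single out one feature of the ISP, its *group-based nature*: one contest reveals the performance of every participant, rather than a single number for the whole group. They present this as a reason why new algorithms are needed, and their algorithm HAIS counts participants instead of contests.

This raises a question that, to our knowledge, has not been studied: *how much does the requester gain by seeing the individuals?* Large groups are more informative than small ones even if only totals are recorded, since the noise in a total averages out. Moreover, the total is a sufficient statistic for Bernoulli performances, and for Gaussian performances with known variance. Any gain must therefore come from not knowing the shape of the performance distribution.

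The question is also practical, because a platform may release only aggregate results. In addition, contestants may watch a leaderboard, so the requester may not want to rely on their independence.

We measure the gain by the *price of totals*. This is the factor by which the optimal logarithmic regret due to an inferior incentive increases when individual performances are hidden. Throughout, performances lie in $[0,1]$, and the price is evaluated on crowds that are in fact i.i.d. Our contributions are:

1. We determine the worst-case price, with its leading constant, as the group size grows and the break-even level $x$ stays fixed. It has order $\sqrt{g/\ln g}$, $\sqrt g$ or $1$, according to how much dependence the requester must allow for (Theorem 2).
2. We show when the price is paid. A requester who may assume an i.i.d. crowd loses a factor bounded in terms of $x$ alone if one contest yields at most three nats of evidence against the incentive. For a fixed distribution and large groups, totals lose the entire advantage of knowing more than the mean (Theorem 1).
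3. We adapt known techniques into a four-period algorithm that attains the optimal regret coefficient in each setting (Proposition 1). On some i.i.d. instances with total feedback, this coefficient is smaller by a factor of order $g$ than those guaranteed by the standard methods for bounded rewards.

Section 2 discusses related work, and Section 3 defines the problem. Section 4 presents the algorithm. Section 5 states the bounds on the price, and Section 6 concludes. The main proofs are in the appendices.

## 2 Related work

The ISP builds on budget-limited bandits [2]. For HAIS, [1] states a regret bound of order $\sqrt{B/c}$, where $c$ is the average cost, under the assumption that the algorithm's internal estimates are correct. That analysis does not compare the two kinds of feedback, and we do not use it.

Optimal logarithmic regret is governed by a minimal Kullback–Leibler (KL) divergence [3–5]. For rewards in $[0,1]$, Honda and Takemura [6] give a dual formula for this quantity and an algorithm that attains it; see also [7]. Applied to totals, these methods treat a total as an arbitrary bounded variable and ignore that it is a sum. Hoeffding's bound [8] uses the sum structure but only the mean of the observations. We improve on both.

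Attainability in general reward classes has been studied recently [9]. Our algorithm combines the staged design of Jin et al. [10] with tests based on Csiszár's inequality [11], which Ram and Ramdas [12] use for weakly compact hypotheses. We claim no novelty for that technique. Our contribution is to evaluate and compare the resulting constants.

Aggregated feedback also arises in combinatorial bandits [13, 14] and in bandits with anonymous delays [15]. There, a total mixes different arms, and the difficulty is attribution. Here, all summands come from one known arm.

Finally, we use several classical probabilistic ideas. Extremal problems for i.i.d. sums go back to Hoeffding and Shrikhande [16]. Lemma 3 uses the tilting and local approximation argument of Bahadur and Rao [17]. The martingale in Appendix C.2 that stops on reaching a target resembles the extremal walks of Dzindzalieta [18]. Contestants who control their risk but not their expected gain appear in [19].

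## 3 The incentive selection problem with two kinds of feedback

### 3.1 Contests and regret

There are $I\ge2$ incentives. Incentive $i$ has a known cost $c_i>0$ and a known group size $g_i$. Applying it runs one contest, which produces performances $(X_1,\dots,X_{g_i})\in[0,1]^{g_i}$ from an unknown law $P_i$, independently of all other contests. The utility is the total $S=\sum_jX_j$.

In each period, the requester launches any number of contests and receives their results when the period ends. Overall spending cannot exceed $B$. Under *individual feedback*, a result is the whole vector. Under *total feedback*, it is $S$.

We call $\mu_i=\mathbb E S/g_i$ the *mean* of $P_i$. The *density* of incentive $i$ is $\delta_i=g_i\mu_i/c_i$, and $\delta^*=\max_i\delta_i$. The *break-even level* of incentive $i$ is $x_i=\delta^*c_i/g_i$, and its gap is $\Delta_i=x_i-\mu_i$. If it is applied $N_i$ times, the regret is
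$$R(B)=B\delta^*-\mathbb E[\text{utility}]=\sum_i g_i\Delta_i\,\mathbb EN_i+\delta^*\,\mathbb E[\text{unspent budget}].$$

### 3.2 Models of the crowd

We consider three nested classes of laws for a contest.

- **Independent** (ind): the performances are i.i.d.
- **Reactive** (re): there is a constant $m$ with $\mathbb E[X_j\mid X_1,\dots,X_{j-1}]=m$ for all $j$. Participants may take more or less risk after seeing earlier scores.
- **Arbitrary** (arb): any law on $[0,1]^g$.

Each class is weakly compact. For the reactive class, this follows by testing its defining identity against continuous functions.

A policy, which may depend on $B$, is *consistent* for a class $\mathcal C$ if $R(B)=o(B^a)$ for every $a>0$ on every instance with laws in $\mathcal C$. The class thus describes what the requester must be prepared for.

### 3.3 Information and the price of totals

Let $P$ be the law of a contest of size $g$, with mean $\mu<x<1$, and let $P_S$ be the law of its total. Define
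$$D_g^{\mathcal C}=\inf_Q \mathrm{KL}(P\|Q),\qquad K_g^{\mathcal C}=\inf_Q\mathrm{KL}(P_S\|Q_S),$$
where $Q$ ranges over the laws in $\mathcal C$ with mean at least $x$. These quantities measure the evidence that one contest provides against the incentive, under individual and total feedback respectively.

For a law $\nu$ on $[0,1]$ with mean $\mu<x<1$, let $K(\nu,x)$ be the infimum of $\mathrm{KL}(\nu\|\nu')$ over laws $\nu'$ on $[0,1]$ with mean at least $x$. By [6],
$$K(\nu,x)=\max_{0\le\lambda\le1/(1-x)}\mathbb E_\nu\ln\big(1+\lambda(x-X)\big).\tag{1}$$
We write $\mathrm{kl}(\mu,x)$ for the divergence between Bernoulli laws with means $\mu$ and $x$.

**Lemma 1** *If $P=\nu^{\otimes g}$, then $D_g^{\rm ind}=D_g^{\rm re}=gK(\nu,x)$. For every $P$, both $D_g^{\rm arb}$ and $K_g^{\rm arb}$ equal $K(\text{law of }S/g,\,x)$.*

*Proof* For reactive $Q$, the chain rule writes $\mathrm{KL}(P\|Q)$ as a sum of $g$ expected divergences from $\nu$ to laws with mean at least $x$. Each is at least $K(\nu,x)$, and product laws approach this bound.

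For the second claim, data processing gives $D_g^{\rm arb}\ge K_g^{\rm arb}$. Conversely, take any law for the total on $[0,g]$. Extend it to vectors using $P$'s conditional law given $S$, splitting the total equally on the null set where that law is undefined. This leaves the divergence unchanged. ∎

For $P=\nu^{\otimes g}$, the *price of totals* and its worst case are
$$\rho_g^{\mathcal C}(\nu,x)=D_g^{\mathcal C}/K_g^{\mathcal C},\qquad \Pi_g^{\mathcal C}(x)=\sup_{\nu:\ \mu<x}\rho_g^{\mathcal C}(\nu,x).$$
The next section shows that these are ratios of optimal regrets.

## 4 The SAIS algorithm

We now describe Sanov-based Adaptive Incentive Selection (SAIS). Fix a class $\mathcal C$ and a kind of feedback. An *observation* is either the performance vector or $S/g_i$. Let $d$ be the Wasserstein-1 distance between laws of observations, based on the average coordinate distance.

Rescale the currency so that $g_i\le c_i$ for all $i$. The density of an incentive is then 1-Lipschitz in $d$. Take $B$ large, and put
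$$L=\ln B,\qquad \eta=1/\ln L,\qquad n_{\min}=\lceil\sqrt L\rceil,\qquad n_{\max}=\lceil L^2\rceil.$$

**The sampling step.** Apply each incentive $n_{\min}$ times, obtaining empirical laws $\tilde P_i$. Let $\ell$ be the incentive with the highest empirical density, and let $\theta$ be that density minus $3\eta$.

**The testing step.** For $i\ne\ell$, let $\hat\kappa_i$ be the infimum of $\mathrm{KL}(P'\|Q)$ over laws $P'$ with $d(P',\tilde P_i)\le2\eta$ and observation laws $Q$ from $\mathcal C$ that give incentive $i$ density at least $\theta$. An empty infimum is $\infty$. In one period, apply incentive $\ell$ a further $n_{\max}$ times and each other incentive
$$n_i=\min\big\{n_{\max},\max\{n_{\min},\lceil L/\hat\kappa_i\rceil\}\big\}$$
times. Using only these new observations, the test *passes* if:

- the empirical density of $\ell$ is at least $\theta+\eta$; and
- for every $i\neq \ell$, we have $n_i\hat\kappa_i\ge L$ and the new empirical law is within $2\eta$ of $\tilde P_i$.

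**The exploitation step.** If the test passes, spend the remaining budget on $\ell$. Otherwise, use one period to apply every incentive $n_{\max}$ more times. Then spend the remainder on the incentive with the highest empirical density in that period.

**Proposition 1** *Consider an instance in $\mathcal C$ in which incentive 1 is the unique best incentive and $x_i<1$ for $i\ne1$. Let $\kappa_i$ be $D^{\mathcal C}_{g_i}$ under individual feedback and $K^{\mathcal C}_{g_i}$ under total feedback, evaluated at $(P_i,x_i)$. Every policy that is consistent for $\mathcal C$, with any number of periods, satisfies*
$$\liminf_{B\to\infty}\frac{R(B)}{\ln B}\ge\sum_{i\ne1}\frac{g_i\Delta_i}{\kappa_i}.$$
*SAIS is consistent for $\mathcal C$, uses at most four periods, and has $R(B)/\ln B$ converging to this bound.*

*Proof* See Appendix A. ∎

In particular, with two incentives, $\rho_g^{\mathcal C}$ is exactly the limiting ratio of the optimal regrets under the two kinds of feedback.

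## 5 Bounds on the price of totals

From now on, $P=\nu^{\otimes g}$, where $\nu$ has mean $\mu<x<1$ and variance $\sigma^2$. We abbreviate $K=K(\nu,x)$, $\Delta=x-\mu$ and $v=x(1-x)$. The definitions and Lemma 1 give
$$K_g^{\rm arb}\le K_g^{\rm re}\le K_g^{\rm ind}\le gK.\tag{2}$$

### 5.1 What a total reveals

**Theorem 1**

*(a) For every $g$,*
$$K_g^{\rm ind}\ge\tfrac1{72}\min\{3,(1-x)gK\}.$$
*In particular, $\rho_g^{\rm ind}\le72/(1-x)$ whenever $gK\le3$.*

*(b) For each $a\in(0,1/2)$ there are constants $C$ and $g_0$ such that, if $a\le\mu<x\le1-a$ and $g\ge g_0$, then*
$$g\,\mathrm{kl}(\mu,x)\le K_g^{\rm re}\le K_g^{\rm ind}\le g\,\mathrm{kl}(\mu,x)+\tfrac12\ln g+C.$$
*If $\nu$ has a probability density bounded by $M$, then $\frac12\ln g$ can be replaced by $\ln M$. Consequently, for fixed $\nu$ and $x$ with $\mu>0$, both $\rho_g^{\rm ind}$ and $\rho_g^{\rm re}$ tend to $K/\mathrm{kl}(\mu,x)$ as $g\to\infty$.*

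*(c) For fixed $g$ and fixed $\nu$ with $\sigma>0$, both prices tend to 1 as $x\downarrow\mu$.*

*Proof* See Appendix B. ∎

**Remark 1** Part (b) holds even if $\nu$ is supported on rationally independent points, so that the total determines the multiset of performances. The reason is that a competing explanation needs only one participant to supply the fractional part of the total. The others can score 0 or 1.

**Remark 2** Part (a) improves on the standard guarantees for total feedback. Take $\nu$ to be a point mass, with $x$ fixed and $\Delta=1/g$. Algorithms for general bounded rewards [6, 7] attain the information $K_g^{\rm arb}$, and Hoeffding's bound gives $g\,\mathrm{kl}(\mu,x)$. Both are $O(1/g)$. In contrast, $K_g^{\rm ind}\ge(1-o(1))/72$. With two incentives, SAIS for the independent class therefore has a regret coefficient that is smaller by a factor $\Omega(g)$.

### 5.2 The worst case

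**Theorem 2** *Fix $x\in(0,1)$. As $g\to\infty$,*
$$\Pi_g^{\rm ind}(x)\sim\sqrt{\frac{2x}{1-x}\cdot\frac g{\ln g}},\qquad\qquad \Pi_g^{\rm re}(x)\sim\sqrt{\frac{\pi x}{2(1-x)}\cdot g}.$$
*For every $g$, $\Pi_g^{\rm arb}(x)=1$.*

*Proof* The last claim follows from Lemma 1. The first two are proved in Appendix C. ∎

**Remark 3** The price is not monotone in the requester's caution. Allowing for reactive participants costs nothing under individual feedback, but it can weaken totals, so the price rises. Allowing for arbitrary dependence makes individual data useless. In that case, (1) and Jensen's inequality show that a contest supplies at most $\ln(1+\Delta/(1-x))$ nats, however large the group is.

**Remark 4** The costly instances have similar participants and a gap near $g^{-1/2}$. For the independent class, an asymptotically worst instance is uniform on $[\mu-g^{-1/4},\mu+g^{-1/4}]$, with $\Delta=\sqrt{v\ln g/(2g)}$. For the reactive class, the worst case is approached by point masses with $\Delta=z/\sqrt g$ and small $z$.

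## 6 Conclusions and future work

We determined how much the group-based feedback of the ISP can reduce logarithmic regret. For i.i.d. performances in $[0,1]$ and a fixed break-even level, the largest gain grows as $\sqrt{g/\ln g}$ for a requester who relies on the i.i.d. assumption. It grows as $\sqrt g$ for one who allows for reactive participants. There is no gain for a requester who assumes nothing about dependence.

Several questions remain open. Our statements take the budget to infinity before the group size, and we have not evaluated them at practical budgets. SAIS solves an infinite-dimensional optimisation problem, so an efficient version would be useful. Finally, it would be interesting to find the price of intermediate feedback, such as the total together with the top few scores.

## Appendix A: Proof of Proposition 1

In this appendix, $P_i$ and $Q$ also denote the corresponding laws of observations.

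**Lower bound.** Fix $i\ne1$, and replace $P_i$ by some $Q\in\mathcal C$ with mean greater than $x_i$. This makes $i$ the unique best incentive.

Let $E=\{c_iN_i>B/2\}$. By consistency, $E$ has probability $o(1)$ in the original instance. In the modified instance, its complement has probability $o(B^{a-1})$ for every $a>0$. The change-of-measure inequality [5] states that $\mathbb EN_i\cdot\mathrm{KL}(P_i\|Q)$ is at least the Bernoulli divergence between the two probabilities of $E$. Hence
$$\mathbb EN_i\cdot\mathrm{KL}(P_i\|Q)\ge(1-o(1))\ln B.$$

It remains to allow the mean of $Q$ to equal $x_i$. In the independent and reactive classes, mix each participant's conditional law with weight $\varepsilon$ of a point mass at 1. In the arbitrary class, mix $Q$ with a point mass at $(1,\dots,1)$. The new law stays in the class, has mean greater than $x_i$, and dominates $(1-\varepsilon)^{g_i}Q$. Its divergence from $P_i$ is therefore larger by at most $-g_i\ln(1-\varepsilon)$. Let $\varepsilon\downarrow0$, optimise over $Q$, and sum over $i$.

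**Consistency of SAIS.** Csiszár's inequality [11] states that the empirical law of $n$ independent draws from $Q$ lies in a weakly closed convex set $\mathcal A$ with probability at most $\exp(-n\inf_{P'\in\mathcal A}\mathrm{KL}(P'\|Q))$.

Condition on the sampling step, and suppose that $\ell$ is suboptimal.

- If $\delta_\ell<\theta$, Hoeffding's inequality bounds the probability of passing by $e^{-2n_{\max}\eta^2}\le1/B$, for large $B$.
- Otherwise, an optimal incentive $i\neq\ell$ has density at least $\theta$. Passing requires $n_i\hat\kappa_i\ge L$ and that its empirical law lie in a closed ball around $\tilde P_i$. By Csiszár's inequality, this has probability at most $1/B$.

After a failed test, the probability of choosing a suboptimal incentive is $e^{-\Omega(L^2)}$. Thus the final period contributes $O(1)$ to the regret. The earlier periods contribute $O(L^2)$, which proves consistency.

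**The leading coefficient.** For observations in $[0,1]^k$, partitioning into cubes shows that the empirical law of $n$ draws has expected $d$-error $O(n^{-1/(k+2)})$. By McDiarmid's inequality, for $n\ge n_{\min}$ and large $B$, the error exceeds $\eta$ with probability at most $e^{-n\eta^2/2}$.

Let $G$ be the event that all empirical laws in the first two steps have error at most $\eta$. Then $\Pr(G^c)=o(L^{-2})$, so the exploration on $G^c$ contributes $o(1)$.

On $G$, for large $B$, we have $\ell=1$ and
$$\hat\kappa_i\ge\inf\{\mathrm{KL}(P'\|Q):d(P',P_i)\le3\eta,\ Q\in\mathcal C\text{ has density at least }\delta^*-4\eta\}.$$
By compactness and the joint lower semicontinuity of KL, the right side tends to $\kappa_i$ as $\eta\to0$. This limit is positive by Pinsker's inequality. Hence the cap $n_{\max}$ is inactive, the test passes, and incentive $i$ is applied at most $(1+o(1))L/\kappa_i$ times. ∎

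## Appendix B: Proof of Theorem 1

We repeatedly use the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_P\ln h-\ln\mathbb E_Qh$ for positive $h$.

**Lemma 2** *We have $K_g^{\rm re}\ge g\,\mathrm{kl}(\mu,x)$ for every $g$, and*
$$\frac{\Delta^2}{4(\sigma^2+\Delta)}\le K\le\frac1{1-x}\min\Big\{\Delta,\frac{\Delta^2}{2\sigma^2}\Big\}.\tag{3}$$

*Proof* If $Q$ is reactive with mean at least $x$, convexity gives $\mathbb E_Qe^{-tS}\le(1-x+xe^{-t})^g$ for $t\ge0$. Take $h=e^{-tS}$ and optimise over $t$ to obtain the first claim.

For the lower bound in (3), take $\lambda=\Delta/(2(\sigma^2+\Delta))$ in (1). Then use $\Delta^2\le\Delta$ and the inequality $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$.

For the upper bound, note that $\ln(1+u)\le u-(1-x)u^2/2$ on $[-1,x/(1-x)]$. The objective in (1) is therefore at most
$$\lambda\Delta-(1-x)\lambda^2\sigma^2/2.\tag{4}$$
Maximising over $0\le\lambda\le1/(1-x)$ gives the claim. ∎

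### B.1 Part (a)

Let $\nu'$ have mean at least $x$, and put $Q=\nu'^{\otimes g}$. The squared Hellinger distance $H^2=\int(\sqrt{dP_S}-\sqrt{dQ_S})^2$ is at most $\mathrm{KL}(P_S\|Q_S)$. Set
$$t=\min\Big\{1,\frac\Delta{6\sigma^2},\frac1{g\Delta}\Big\},\qquad \varepsilon=\tfrac12(t\sigma\sqrt g+2H)^2.$$
Then $t^2\sigma^2g\le gt\Delta/6\le1/6$. We will show that $H^2\ge gt\Delta/24$. This suffices, since (3) gives $gt\Delta\ge\min\{1,(1-x)gK/3\}$.

For $0\le s\le t$, let $f=e^{\mathrm is(S-g\mu)}-1$. We have $|f|\le2$, $\|f\|_{L^2(P)}\le t\sigma\sqrt g$ and $|\mathbb E_Pf|\le t^2\sigma^2g/2$. The triangle and Cauchy–Schwarz inequalities give
$$\|f\|_{L^2(Q)}\le\|f\|_{L^2(P)}+2H,\qquad |\mathbb E_Qf-\mathbb E_Pf|\le H\big(\|f\|_{L^2(P)}+\|f\|_{L^2(Q)}\big).$$
Writing $\varphi(s)=\mathbb E_{\nu'}e^{\mathrm is(X-\mu)}$, we obtain $|\varphi(s)^g-1|\le\varepsilon$ on $[0,t]$.

If $\varepsilon>1/2$, then $2H>1-1/\sqrt6$. Hence $H^2>1/24\ge gt\Delta/24$.

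Suppose instead that $\varepsilon\le1/2$. By continuity from $s=0$, we have $\varphi(t)=e^\zeta$, where $\zeta=g^{-1}\operatorname{Log}(\varphi(t)^g)$ and Log is the principal logarithm. Since $\operatorname{Re}\zeta\le0$,
$$|1-\varphi(t)|\le|\zeta|\le2\varepsilon/g.$$
For $|y|\le1$, we have $y\le\sin y+1-\cos y$. Apply this to $y=t(X-\mu)$ and take expectations under $\nu'$:
$$gt\Delta\le\sqrt2\,g\,|1-\varphi(t)|\le3\varepsilon\le3t^2\sigma^2g+12H^2\le\tfrac12gt\Delta+12H^2.$$
Again, $H^2\ge gt\Delta/24$. ∎

### B.2 Part (b)

The first two inequalities follow from Lemma 2 and (2). For the last, put $n=g-1$ and $p=gx/n$, so that $p\le1-a/2$ for large $g$. Under $P$, write
$$S=N+U,\qquad N=\min\{\lfloor S\rfloor,n\},\qquad U\in[0,1].$$
Let $\omega$ be the law of $U$, and define
$$\nu'=(1-1/g)\,\mathrm{Bernoulli}(p)+(1/g)\,\omega.$$
This law has mean at least $x$. Among $g$ independent draws, exactly one comes from the component $\omega$ with probability $(1-1/g)^{g-1}\ge1/e$. Therefore, as measures,
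$$\nu'^{*g}\ge e^{-1}\,\mathrm{Binomial}(n,p)*\omega.$$

Let $b(\cdot)$ be the binomial mass function. Data processing gives
$$K_g^{\rm ind}\le1+\mathrm{KL}\big(\mathrm{law}(N,U)\,\|\,b\otimes\omega\big)=1+\mathbb E[-\ln b(N)]-\operatorname{Ent}(N\mid U),\tag{5}$$
where Ent is Shannon entropy.

The standard bound on binomial coefficients [20] gives $b(k)\ge(2n)^{-1/2}e^{-n\,\mathrm{kl}(k/n,p)}$ for $0\le k\le n$. With $q=\mathbb EN/n$,
$$\mathbb E\,\mathrm{kl}(N/n,p)=\mathrm{kl}(q,p)+\mathbb E\,\mathrm{kl}(N/n,q)\le\mathrm{kl}(q,p)+\frac{\operatorname{Var}N}{n^2q(1-q)}.$$
Here $\operatorname{Var}N\le(\sqrt g/2+1/2)^2\le g$. Also, $|q-\mu|$ and $|p-x|$ are at most $1/n$, and kl is Lipschitz on $[a/2,1-a/2]^2$. It follows that
$$\mathbb E[-\ln b(N)]\le g\,\mathrm{kl}(\mu,x)+\tfrac12\ln g+O_a(1).$$
Since $\operatorname{Ent}(N\mid U)\ge0$, (5) proves the general bound.

Now suppose that $\nu$ has a probability density bounded by $M$. By [21], the sum of $g$ independent such variables has a probability density bounded by $C_0M/\sqrt g$, for an absolute constant $C_0$. So the differential entropy of $S$ is at least $\ln(\sqrt g/(C_0M))$. That of $U$ is at most 0, and the difference of the two is $\operatorname{Ent}(N\mid U)$. Substituting into (5) proves the refinement. ∎

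### B.3 Part (c)

By (4), the maximiser in (1) is at most $2\Delta/((1-x)\sigma^2)$, which tends to 0. Taylor expansion then gives $K\sim\Delta^2/(2\sigma^2)$. The same argument applies to the law of $S/g$, whose variance is $\sigma^2/g$. By Lemma 1, $K_g^{\rm arb}\sim gK$, and (2) completes the proof. ∎

## Appendix C: Proof of Theorem 2

Throughout, $x$ is fixed and implied constants may depend on it. By Lemma 2 and $\mathrm{kl}(\mu,x)\ge2\Delta^2$, either price $\rho\in\{\rho_g^{\rm ind},\rho_g^{\rm re}\}$ satisfies
$$\max\{\Delta,\sigma^2\}\le\frac1{(1-x)\rho}.\tag{6}$$
We also use the following consequence of data processing. For an event $E$ determined by $S$,
$$\mathrm{KL}(P_S\|Q_S)\ge P(E)\ln\frac1{Q(E)}-\operatorname{Ent}\big(\mathrm{Bernoulli}(P(E))\big).\tag{7}$$

### C.1 Independent crowds

**Lemma 3** *Let $\nu'$ be a law on $[0,1]$ with mean at least $x$. Let $0<b<x$, and let $J$ be an open interval of length $w$ with right endpoint $gb$. There is a $\tau>0$ such that, for an absolute constant $C_1$,*
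$$\nu'^{*g}(J)\le\min\Big\{1,\frac{w+C_1}{\tau\sqrt g}\Big\}\exp\Big(-g\max\Big\{\mathrm{kl}(b,x),\frac{(x-b)^2}{4(\tau^2+x-b)}\Big\}\Big).$$

*Proof* If $\nu'([0,b))=0$, the left side is zero. Otherwise, there is a $t>0$ for which the tilted law $\tilde\nu(dy)\propto e^{-ty}\nu'(dy)$ has mean $b$. Let $\tau^2>0$ be its variance. Since $S<gb$ on $J$, changing measure gives
$$\nu'^{*g}(J)\le e^{-g\,\mathrm{KL}(\tilde\nu\|\nu')}\,\tilde\nu^{*g}(J).$$
We have $\mathrm{KL}(\tilde\nu\|\nu')\ge K(\tilde\nu,x)$, and Lemma 2 bounds this below by the stated maximum. The third absolute central moment of $\tilde\nu$ is at most $\tau^2$. The Berry–Esseen theorem therefore gives $\tilde\nu^{*g}(J)\le(w+C_1)/(\tau\sqrt g)$. ∎

**Upper bound on the price.** Put $r_g=\sqrt{g/\ln g}$. It suffices to consider sequences of laws $\nu$, with $g\to\infty$, for which $\rho_g^{\rm ind}=\Omega(r_g)$.

By (6), $\Delta$ and $\sigma^2$ are $O(1/r_g)$. Theorem 1(a) gives $\rho_g^{\rm ind}\le\max\{72/(1-x),\,24gK\}$. Hence $gK=\Omega(r_g)$, and (3) implies
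$$g\Delta^2=\Omega(1/\ln g).\tag{8}$$

Let $u=g^{1/4}\ln g$ and $J=(g\mu-u,g\mu+u)$. Chebyshev's inequality gives $P_S(J)\to1$. Apply Lemma 3 with $b=\mu+u/g$. By (8), $x-b\sim\Delta$, and so $\mathrm{kl}(b,x)\sim\Delta^2/(2v)$.

If $\tau\ge(\ln g)^{-2}$, the lemma gives
$$-\ln\nu'^{*g}(J)\ge(1-o(1))\Big(\frac{g\Delta^2}{2v}+\frac14\ln g\Big).\tag{9}$$
If $\tau<(\ln g)^{-2}$, it gives $-\ln\nu'^{*g}(J)=\Omega(g\Delta^2\ln^4g)$. By (8), this also implies (9) for large $g$. Both estimates are uniform in $\nu'$.

Now (7) and the arithmetic–geometric mean inequality yield
$$K_g^{\rm ind}\ge(1-o(1))\,\Delta\sqrt{\frac{g\ln g}{2v}}.$$
Since $gK\le g\Delta/(1-x)$, we conclude that
$$\rho_g^{\rm ind}\le(1+o(1))\frac{\sqrt{2v}}{1-x}\,r_g=(1+o(1))\sqrt{\frac{2x}{1-x}}\,r_g.$$

**Lower bound on the price.** Take $\Delta=\sqrt{v\ln g/(2g)}$, and let $\nu$ be uniform on $[\mu-g^{-1/4},\mu+g^{-1/4}]$. Then $\sigma^2=o(\Delta)$. Choosing $\lambda=1/(1-x)$ in (1) gives, for large $g$,
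$$K\ge\frac\Delta{1-x}-\frac{\sigma^2+\Delta^2}{(1-x)^2}=(1-o(1))\frac\Delta{1-x}.$$
We have $g\,\mathrm{kl}(\mu,x)\sim\frac14\ln g$. Theorem 1(b), with $M=g^{1/4}/2$, therefore gives $K_g^{\rm ind}\le(\frac12+o(1))\ln g$. Dividing,
$$\rho_g^{\rm ind}\ge(1-o(1))\frac{2g\Delta}{(1-x)\ln g}=(1-o(1))\sqrt{\frac{2x}{1-x}}\,r_g.\qquad∎$$

### C.2 Reactive crowds

Call a martingale $Y_0,\dots,Y_g$ *admissible* if $Y_0$ is constant, its increments lie in $[-1,1]$, and their conditional variances are at most $v$. Let $\Phi$ be the standard normal distribution function.

**Lemma 4** *There is a sequence $\varepsilon_g\to0$ such that every admissible martingale with $Y_0=y>0$ satisfies*
$$\Pr\big(\min_jY_j\le0\big)\le2\Phi\big(-y/\sqrt{vg}\big)+\varepsilon_g.$$

*Proof* Put $s_j^2=v(g-j)+g^{5/6}$ and $u_j(y)=2\Phi(-y/s_j)$. The function $2\Phi(-y/s)$ is convex for $y\ge0$, and its derivative in $s^2$ is half its second derivative in $y$. Uniformly in $y$, its third derivative in $y$ is $O(s^{-3})$ and its second derivative in $s^2$ is $O(s^{-4})$. Thus, on $\{Y_j>0\}$, Taylor's theorem gives
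$$\mathbb E[u_{j+1}(Y_{j+1})\mid\mathcal F_j]\le u_{j+1}(Y_j)+\tfrac v2u_{j+1}''(Y_j)+O(g^{-5/4})=u_j(Y_j)+O(g^{-5/4}).$$
Stop when $Y$ first becomes non-positive, at which point $u_j(Y_j)\ge1$. The probability in question is then at most $u_0(y)+O(g^{-1/4})$. Finally, $u_0(y)-2\Phi(-y/\sqrt{vg})\to0$ uniformly in $y$. ∎

Lemma 4 has an additive error, which is too large when the gap is very small. The next lemma has no such error.

**Lemma 5** *Fix $\varepsilon>0$, and put $A=(1+\varepsilon)\sqrt{\pi vg/2}$. For all large $g$, every admissible martingale with $Y_0\le0$ satisfies*
$$\mathbb E\big[(Y_g-A)\mathbf 1\{Y_g>0\}\big]\le0.$$

*Proof* Let $p_z=1-2\Phi(-z/\sqrt v)$. Since $p_z\sim z\sqrt{2/(\pi v)}$ as $z\downarrow0$, we can fix $z>0$ with $(1+\varepsilon)\sqrt{\pi v/2}\,p_z>z$. In particular, $z\sqrt g<A$.

Let $\alpha_1$ be the first time that $Y\ge z\sqrt g$. Let $\beta_1$ be the next time that $Y\le0$, let $\alpha_2$ be the next time that $Y\ge z\sqrt g$, and so on. The events $E_k=\{\alpha_k\le g<\beta_k\}$ are disjoint, and $Y_g>0$ on each. Outside their union, $Y_g<A$, so the integrand is non-positive.

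On $\{\alpha_k\le g\}$, we have $Y_{\alpha_k}\le z\sqrt g+1$. Also, $Y_{\beta_k}\ge-1$ whenever $\beta_k\le g$. Optional stopping gives
$$\mathbb E[Y_g\mathbf 1_{E_k}\mid\mathcal F_{\alpha_k}]\le z\sqrt g+2.$$
Apply Lemma 4 from time $\alpha_k$, padding the martingale with zero increments. It gives $\Pr(E_k\mid\mathcal F_{\alpha_k})\ge p_z-\varepsilon_g$. Hence
$$\mathbb E[(Y_g-A)\mathbf 1_{E_k}\mid\mathcal F_{\alpha_k}]\le z\sqrt g+2-A(p_z-\varepsilon_g),$$
which is negative for large $g$. Take expectations and sum over $k$. ∎

**Upper bound on the price.** It suffices to consider sequences with $\rho_g^{\rm re}=\Omega(\sqrt g)$. By (6), $\Delta$ and $\sigma^2$ are $O(g^{-1/2})$. Passing to a subsequence, assume that $\Delta\sqrt g\to z\in[0,\infty)$.

Let $Q$ be reactive with mean $m\ge x$, and put $Z=(x/m)S-gx$, so that $Z\le S-gx$. Each $(x/m)X_j$ lies in $[0,1]$ and has conditional mean $x$ under $Q$. Thus $Z$ is the endpoint of an admissible martingale started at zero. All estimates below are uniform in $Q$.

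*Case $z>0$.* Let $E=\{S\le g\mu+g^{3/8}\}$. Chebyshev's inequality gives $P(E)\to1$. On $E$, we have $Z\le-g\Delta+g^{3/8}$, so Lemma 4 gives $Q(E)\le2\Phi(-z/\sqrt v)+o(1)$. By (7) and the log-concavity of $\Phi$,
$$K_g^{\rm re}\ge-\ln\big(2\Phi(-z/\sqrt v)\big)-o(1)\ge z\sqrt{2/(\pi v)}-o(1).$$
Since $gK\le(z+o(1))\sqrt g/(1-x)$, we obtain
$$\rho_g^{\rm re}\le(1+o(1))\frac{\sqrt{\pi vg/2}}{1-x}.\tag{10}$$

*Case $z=0$.* Fix $\varepsilon\in(0,1/4)$, and take $A$ from Lemma 5. Put
$$\gamma=\frac{(1-x)K}\Delta,\qquad\lambda=\frac{(1-2\varepsilon)\gamma}A.$$
By (3), $0<\gamma\le\min\{1,\Delta/(2\sigma^2)\}$. Define the positive, non-increasing function
$$h(y)=\begin{cases}1-\lambda y,&y\le\varepsilon/\lambda,\\ \varepsilon,&y>\varepsilon/\lambda.\end{cases}$$
With $Y=Z-\varepsilon/\lambda$, we have
$$h(Z)=1-\lambda Z+\lambda(Y-A/\gamma)\mathbf 1\{Y>0\}.$$
Since $\gamma\le1$, Lemma 5 gives $\mathbb E_Qh(S-gx)\le\mathbb E_Qh(Z)\le1$.

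For every $y$, we have $\ln h(y)\ge-\lambda y-C_\varepsilon\lambda^2y^2$, where $C_\varepsilon=\varepsilon^{-2}\ln(1/\varepsilon)$. The variational inequality then yields
$$K_g^{\rm re}\ge\lambda g\Delta\,\big(1-C_\varepsilon\lambda\sigma^2/\Delta-C_\varepsilon\lambda g\Delta\big).$$
Here $\lambda\sigma^2/\Delta\le1/(2A)\to0$, and $\lambda g\Delta\le g\Delta/A\to0$. Consequently,
$$K_g^{\rm re}\ge(1-o(1))(1-2\varepsilon)(1-x)\,gK/A.$$
Letting $\varepsilon\downarrow0$ proves (10) in this case too. The right side of (10) is the claimed asymptotic value, because $v=x(1-x)$.

**Lower bound on the price.** Fix $z>0$, let $\Delta=z/\sqrt g$, and let $\nu$ be the point mass at $\mu$. By (1),
$$gK=g\ln\Big(1+\frac\Delta{1-x}\Big)\sim\frac{z\sqrt g}{1-x}.$$

We construct a reactive crowd with mean $x$ that often produces exactly the total $g\mu$. Put $Y_j=g\Delta+\sum_{k\le j}(X_k-x)$. Given $Y_{j-1}=y\ge0$, let $X_j$ take values in $\{(x-y)^+,1\}$ with mean $x$. The lower value has probability at least $1-x$. The process $Y$ is a non-negative martingale that is absorbed at zero, and $Y_g=S-g\mu$.

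Until $Y$ first falls below $x$, it is a centred Bernoulli walk with step variance $v$. Fix $\xi\in(0,1)$. By Donsker's theorem and the reflection principle, this fall occurs by time $(1-\xi)g$ with limiting probability $2\Phi(-z/\sqrt{v(1-\xi)})$.

After the fall, $Y$ ever exceeds a level $F>1$ with probability at most $1/F$, by the maximal inequality. From any state at most $F$, it is absorbed within $\lceil F/x\rceil$ steps with probability at least $(1-x)^{\lceil F/x\rceil}$. So the probability of avoiding absorption for a further $\lfloor\xi g\rfloor$ steps is at most $1/F+o(1)$. Letting $F\to\infty$ and $\xi\downarrow0$ gives
$$\liminf_{g\to\infty}Q(S=g\mu)\ge2\Phi(-z/\sqrt v).$$

Since $P_S$ is a point mass, $K_g^{\rm re}\le-\ln Q(S=g\mu)$. Therefore
$$\liminf_{g\to\infty}\frac{\Pi_g^{\rm re}(x)}{\sqrt g}\ge\frac{z}{-(1-x)\ln\big(2\Phi(-z/\sqrt v)\big)}.$$
As $z\downarrow0$, the right side tends to $\sqrt{\pi v/2}/(1-x)=\sqrt{\pi x/(2(1-x))}$. ∎

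## References

1. Truong NV-Q, Dinh LC, Stein S, Tran-Thanh L, Jennings NR (2023) Efficient and adaptive incentive selection for crowdsourcing contests. Appl Intell 53
2. Tran-Thanh L, Chapman AC, Rogers A, Jennings NR (2012) Knapsack based optimal policies for budget-limited multi-armed bandits. In: AAAI, pp 1134–1140
3. Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. Adv Appl Math 6:4–22
4. Burnetas AN, Katehakis MN (1996) Optimal adaptive policies for sequential allocation problems. Adv Appl Math 17:122–142
5. Garivier A, Ménard P, Stoltz G (2019) Explore first, exploit next: the true shape of regret in bandit problems. Math Oper Res 44:377–399
6. Honda J, Takemura A (2010) An asymptotically optimal bandit algorithm for bounded support models. In: COLT
7. Cappé O, Garivier A, Maillard O-A, Munos R, Stoltz G (2013) Kullback–Leibler upper confidence bounds for optimal sequential allocation. Ann Stat 41:1516–1541
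8. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30
9. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values (2026). arXiv:2612.15875
10. Jin T, Xu P, Xiao X, Gu Q (2021) Double explore-then-commit: asymptotic optimality and beyond. In: COLT
11. Csiszár I (1984) Sanov property, generalized I-projection and a conditional limit theorem. Ann Probab 12:768–793
12. Ram A, Ramdas A (2026) Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218
13. Audibert J-Y, Bubeck S, Lugosi G (2014) Regret in online combinatorial optimization. Math Oper Res 39:31–45
14. Cesa-Bianchi N, Papini M (2026) m-Set adversarial bandits with winner feedback. arXiv:2610.10128
15. Pike-Burke C, Agrawal S, Szepesvári C, Grünewälder S (2018) Bandits with delayed, aggregated anonymous feedback. In: ICML
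16. Hoeffding W, Shrikhande SS (1955) Bounds for the distribution function of a sum of independent, identically distributed random variables. Ann Math Stat 26:439–449
17. Bahadur RR, Ranga Rao R (1960) On deviations of the sample mean. Ann Math Stat 31:1015–1027
18. Dzindzalieta D (2013) Random walks maximizing the probability to visit an interval. Preprint
19. Seel C, Strack P (2013) Gambling in contests. J Econ Theory 148:2033–2048
20. Cover TM, Thomas JA (2006) Elements of Information Theory, 2nd edn. Wiley, Lemma 17.5.1
21. Bobkov SG, Chistyakov GP (2014) Bounds on the maximum of the density for sums of independent random variables. J Math Sci 199:100–106
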